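# A Short Analysis of Randomized Learning-Augmented Contract Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns an algorithm that must be told its running time into a system that can be stopped at any moment. Given a prediction of that moment, Zaakour et al. (2026) construct, for every robustness $R\ge 2.65$, a randomized schedule whose consistency is close to the best possible. Their proof rests on four technical lemmas and on numerical certificates for fifteen parameter intervals. In this work, we prove the same theorem, for the same schedule and the same range of $R$, without subdividing the parameter range. A tangent line eliminates one of the two implicit parameters of the schedule, and a power series reduces the dependence on the other to an affine one. It then remains to check that one linear and one quadratic polynomial are positive. The proof is self-contained and can be verified by hand.

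## 1 Introduction

A system that improves its answer over time does not always know when the answer will be requested. This is a difficulty if it is built from a *contract algorithm*, which receives a time budget as input and may produce nothing useful before the budget expires. The standard remedy is to run the algorithm repeatedly with growing budgets, and to report the best completed run when interrupted (Russell & Zilberstein, 1991).

Formally, a schedule is a sequence $X=(x_i)_{i\in\mathbb Z}$ of contract lengths, executed one after another. We write $\ell(X,T)$ for the largest length among the contracts that have finished by time $T$. The *acceleration ratio* of a possibly randomized schedule is $\sup_T T/\mathbb E[\ell(X,T)]$. Its best value is 4 for deterministic schedules (Russell & Zilberstein, 1991). With randomization it is about 2.455, by an upper bound of Angelopoulos (2015) and a lower bound of Zaakour et al. (2026).

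If a prediction of the interruption time is available, one seeks a small ratio at the predicted time (*consistency*), subject to a bound $R$ on the ratio at all times (*robustness*). The central result of Zaakour et al. (2026), their Theorem 6, gives an explicit schedule CF for every $R\ge2.65$. Its consistency is close to their lower bound $(1-\ln 2/R)^{-1}$, and it underlies their results on smoothing and learning. Although CF takes three lines to define, its analysis is long and computer-assisted. It involves ten numerical estimates, implicit differentiation of one parameter with respect to another, two tables of interval certificates, and seven cases.

### 1.1 Contribution

We give a short proof of this theorem at full strength (Theorem 3). We know of no other proof besides the original. The schedule depends on the two roots $\beta<\alpha$ of a transcendental equation, and much of the original argument tracks how they move together as $R$ varies. Three observations make this unnecessary.

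1. **The roots can be separated.** On the only range where the analysis is delicate, a tangent line removes $\beta$. After that, the schedule enters only through $e^{-\alpha}$ and the height of its jump.
2. **All values of $R$ can be treated at once.** The height of the jump equals $-\ln(1-u^2)/u^2$, where $u=1-e^{-\alpha}$. Its power series gives a lower bound that is affine in $e^{-\alpha}$, so checking two endpoints suffices. This replaces the interval arithmetic of their Table 2.
3. **The other ranges need no fine estimates.** One comparison with a pure exponential replaces their last three cases, together with their Lemmas 12 and 13 and Table 1. On another range, a change of variable makes the required concavity evident.

The numerical input consists of five values of $\exp$ and $\ln$, listed in (3). We do not revisit the other theorems of Zaakour et al. (2026), in particular their conditional result for $R<2.65$.

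### 1.2 Further Related Work

Consistency and robustness became standard measures through the work of Lykouris & Vassilvitskii (2021) and Purohit et al. (2018). Their tradeoff for deterministic contract schedules was determined by Angelopoulos & Kamali (2023). Randomly shifted geometric sequences are classical in search and bidding (Gal, 1980; Kao et al., 1996; Chrobak et al., 2008). Degryse et al. (2026) and Lee et al. (2026) replace the exponential by a general function for online bidding, and Zaakour et al. (2026) carry this idea over to contracts.

From the last work we take the schedule, the averaging argument of Proposition 2, the slack function $\Delta$, and the argument of Case 1 below. That work also uses concavity just after the jump and a quadratic lower bound on the critical range, in forms that require further estimates. Everything we use is proved here.

## 2 The Learning-Augmented Setting

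The *normalized cost* of a schedule $X$ at time $T>0$ is $\mathrm{nc}(X,T)=T/\mathbb E[\ell(X,T)]$. For a prediction $\widehat T$, let

$$\mathrm{cons}(X)=\mathrm{nc}(X,\widehat T),\qquad \mathrm{rob}(X)=\sup_{T>0}\mathrm{nc}(X,T).$$

A schedule with $\mathrm{rob}(X)\le R$ is called $R$-robust. Multiplying all lengths and times by a constant does not affect these quantities, so we take $\widehat T=1$.

### 2.1 Contract Functions

A randomized schedule can be specified through its completion times.

**Definition 1** (Zaakour et al., 2026). *Let $B:\mathbb R\to(0,\infty)$ be nondecreasing, with $B(0)=1$ and with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. We call $B$ a contract function. The schedule $X_B$ draws $\lambda$ uniformly from $[0,1]$, and runs contract $i\in\mathbb Z$ from time $B(i-1+\lambda)$ to time $B(i+\lambda)$.*

For a locally integrable function $f$, write

$$\widetilde f(t)=\int_{t-1}^{t}\big(f(s)-f(s-1)\big)\,ds .$$

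**Proposition 2.** *If $B$ is a contract function and $B(t)\le T$, then $\mathbb E[\ell(X_B,T)]\ge\widetilde B(t)$.*

The proof is in Appendix A.1. For an exponential $f(t)=ce^{xt}$ with $x>0$, direct integration gives

$$\widetilde f=\frac{f}{\Phi(x)},\qquad\text{where}\quad \Phi(x)=\frac{x}{(1-e^{-x})^2}. \tag{1}$$

### 2.2 Upper bound

By (1), an exponential satisfies $\widetilde f=f/R$ when its rate solves $\Phi(x)=R$. The function CF joins two such exponentials by a plateau at the predicted time, followed by a jump.

**Theorem 3** (Theorem 6 of Zaakour et al., 2026). *Let $R\ge2.65$. Denote the two positive solutions of $\Phi(x)=R$ by $\beta<\alpha$, and set*

$$\tau=1-\frac{\ln(2-e^{-\alpha})}{\alpha},\qquad
\mathrm{CF}(t)=\begin{cases}e^{\alpha(t+\tau)}, & t<-\tau,\\ 1, & -\tau\le t\le0,\\ R\tau e^{\beta t}, & t>0.\end{cases} \tag{2}$$

*Then CF is a contract function, and its schedule satisfies*

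$$\mathrm{rob}(X_{\mathrm{CF}})\le R,\qquad \mathrm{cons}(X_{\mathrm{CF}})\le\Big(1-\frac{\ln(2-e^{-\alpha})}{\alpha}\Big)^{-1}.$$

*Proof sketch.* Both bounds follow from Proposition 2 once we know that $\widetilde{\mathrm{CF}}(0)=\tau$ and that $\Delta=\widetilde{\mathrm{CF}}-\mathrm{CF}/R$ is nonnegative. The critical range is $1-\tau\le t\le1$. There, with $a=e^{-\alpha}$ and $y=\alpha(t-1+\tau)$, a tangent line gives

$$\alpha\Delta(t)\ge R\tau\,(y+0.48)+ae^y-1-2y.$$

We bound $R\tau$ from below by an affine function of $a\in[0,1/7]$, and check the two endpoints. Concavity extends the inequality to $0<t\le1-\tau$, and the ranges $t\le0$ and $t\ge1$ follow from (1) by simple comparisons. The complete proof is in Appendix A.2. □

Some arithmetic is to be expected in any proof, because the threshold 2.65 leaves little room. Numerically, the minimum of $\Delta$ on the critical range is about $0.003$ for $R=2.65$, whereas $\Delta(0.47)\approx-0.003$ for $R=2.64$. These two values are not used in the proof.

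## 3 Conclusion

We showed that the guarantees of CF follow, for all $R\ge2.65$ simultaneously, from a tangent line, a power series and one quadratic inequality. For smaller $R$, Zaakour et al. (2026) replace the right-hand exponential by the solution of a delay differential equation, whose monotonicity they support numerically. It would be interesting to know whether comparisons as elementary as those used here can establish that monotonicity.

## AI Use Statement

The proof and the text were produced by an AI system. No software was used to verify the proof.

## A Supplementary Material for Section 2

### A.1 Proof of Proposition 2

The set $\mathbb Z+\lambda$ has exactly one point $s$ in $(t-1,t]$, and $s$ is uniformly distributed on this interval. The corresponding contract ends at time $B(s)\le B(t)\le T$, so $\ell(X_B,T)\ge B(s)-B(s-1)$. Taking expectations proves the claim. □

### A.2 Proof of Theorem 3

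Throughout, $R\ge2.65$, $a=e^{-\alpha}$ and $K=R\tau$. We use the following values:

$$e^{-0.795}<0.452,\quad \ln7<1.946,\quad \ln\tfrac{10}{7}<0.3567,\quad \ln\tfrac{13}{7}>0.619,\quad \ln\tfrac{49}{13}>1.32686. \tag{3}$$

We first locate the roots, then prove the inequality needed on the critical range.

**Lemma 4.** *The equation $\Phi(x)=R$ has exactly two positive roots. They satisfy $\beta<0.795$ and $a<1/7$.*

*Proof.* The derivative of $\Phi$ has the sign of $e^x-1-2x$, so $\Phi$ first decreases and then increases. It tends to infinity at both ends of $(0,\infty)$. By (3),

$$\Phi(0.795)<\frac{0.795}{0.548^2}<2.65,\qquad \Phi(\ln7)=\frac{49}{36}\ln7<2.65.$$

Hence there are two roots, and both $0.795$ and $\ln 7$ lie between them. □

**Lemma 5.** *We have $K>1.8$, and for every $y\ge0$,*

$$K(y+0.48)+ae^y\ge1+2y. \tag{4}$$

*Proof.* Let $u=1-a\in(6/7,1)$. Since $R=\alpha/u^2$ and $a(2-a)=1-u^2$,

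$$K=\frac{\alpha-\ln(2-a)}{u^2}=\frac{-\ln(1-u^2)}{u^2}=1+\frac{u^2}{2}+\frac{u^4}{3}+\frac{u^6}{4}+\cdots.$$

At $u=6/7$ this series equals $\frac{49}{36}\ln\frac{49}{13}>1.806$. On $[6/7,1)$ its derivative is at least $u+\frac43u^3+\frac32u^5>2$. Therefore

$$K\ge1.806+2\big(\tfrac17-a\big)>1.8.$$

As $e^y\ge1+y+y^2/2$, inequality (4) follows if

$$P(a,y)=\big(1.806+\tfrac27-2a\big)(y+0.48)+a\big(1+y+\tfrac{y^2}{2}\big)-1-2y$$

is nonnegative for $a\in[0,1/7]$. Since $P$ is affine in $a$, it suffices to check the endpoints:

$$P(0,y)\ge2.09\,(y+0.48)-1-2y=0.09y+0.0032>0,$$

$$14\,P(\tfrac17,y)=y^2-0.716y+0.13632>(y-0.358)^2\ge0. \qquad\square$$

*Proof of Theorem 3.* Write $B=\mathrm{CF}$ and $\sigma=1-\tau$, so that $e^{\alpha\sigma}=2-a$. From $1<2-a<1/a$ we get $\sigma,\tau\in(0,1)$. Since $K>1$, the jump of $B$ at $0$ is upward, and $B$ is a contract function.

The definition of $\widetilde B$ can be rewritten as

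$$\widetilde B(t)=\int_{-\infty}^t\big(B(s)-w(s)\big)\,ds,\qquad w(s)=2B(s-1)-B(s-2).$$

Substituting (2) gives

$$w(s)=\begin{cases}(2-a)e^{\alpha(s-\sigma)}=e^{\alpha s}, & s\le\sigma,\\ 2-ae^{\alpha(s-\sigma)}, & \sigma\le s\le1.\end{cases} \tag{5}$$

In particular,

$$\widetilde B(0)=\Big(\frac1\alpha+\tau\Big)-\frac1\alpha=\tau=\frac KR. \tag{6}$$

Let $\Delta=\widetilde B-B/R$ and $\varepsilon=\beta/R$. By Lemma 4, $\varepsilon<0.795/2.65=0.3$. Integrating from $0$ and using (6), we obtain

$$\Delta(t)=\frac K\beta(1-\varepsilon)(e^{\beta t}-1)-\int_0^tw(s)\,ds\qquad(t>0). \tag{7}$$

We now show that $\Delta\ge0$ everywhere.

**Case 1: $t\le0$.** For $t\le-\tau$, identity (1) gives $\Delta(t)=0$. On $[-\tau,0]$, the function $B$ is constant, while $\widetilde B$ has derivative $1-e^{\alpha t}\ge0$. Hence $\Delta(t)\ge0$.

**Case 2: $\sigma\le t\le1$.** Put $y=\alpha(t-\sigma)\ge0$. By (5),

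$$\alpha\int_0^tw(s)\,ds=(1-a)+2y-a(e^y-1)=1+2y-ae^y.$$

The inequality $e^x\ge1+x$, applied at $x=\beta t+\ln(1-\varepsilon)$, gives

$$(1-\varepsilon)(e^{\beta t}-1)\ \ge\ \beta t+\ln(1-\varepsilon)+\varepsilon\ =\ \beta t-\varepsilon\Big(\frac\varepsilon2+\frac{\varepsilon^2}3+\cdots\Big)\ \ge\ \beta t-0.189\,\varepsilon.$$

The last step holds because the series is increasing in $\varepsilon$, and at $\varepsilon=0.3$ it equals $(\ln\frac{10}7-0.3)/0.3<0.189$. We insert both displays into (7). Since $\alpha t=y+\ln(2-a)$ and $\alpha\varepsilon/\beta=\alpha/R=(1-a)^2$, this yields

$$\alpha\Delta(t)\ge K\big(y+\mu(a)\big)+ae^y-1-2y,\qquad \mu(a)=\ln(2-a)-0.189\,(1-a)^2.$$

On $[0,1]$ we have $\mu'\le-\frac12+0.378<0$. Thus $\mu(a)\ge\mu(1/7)>0.619-0.139=0.48$, and Lemma 5 gives $\Delta(t)\ge0$.

**Case 3: $0<t\le\sigma$.** In the variable $z=e^{\beta t}$, equation (7) reads

$$\Delta(t)=\frac K\beta(1-\varepsilon)(z-1)-\frac{z^{\alpha/\beta}-1}{\alpha}.$$

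This expression is concave in $z$, because $\alpha>\beta$. It vanishes at $z=1$, and it is nonnegative at $z=e^{\beta\sigma}$ by Case 2. It is therefore nonnegative in between.

**Case 4: $t\ge1$.** Let $E(s)=Ke^{\beta s}$ for all real $s$. Then $B=E$ on $(0,\infty)$, and $B(t)/R=\widetilde E(t)$ by (1). With $v=\max\{0,2-t\}\in[0,1]$, it follows that

$$\Delta(t)=\widetilde B(t)-\widetilde E(t)=\int_{-v}^0\big(E(s)-B(s)\big)\,ds.$$

On $[-v,0]$ we have $E(s)\ge K(1+\beta s)$ and $B(s)\le1$. Using $K>1.8$ and $\beta<0.8$, we conclude that

$$\Delta(t)\ge v\Big(K\Big(1-\frac{\beta v}2\Big)-1\Big)\ge v\,(1.8\cdot0.6-1)\ge0.$$

It remains to apply Proposition 2. The range of $B$ is $(0,1]\cup(K,\infty)$. If $T=B(t)$ lies in this range, then $\mathbb E[\ell(X_B,T)]\ge\widetilde B(t)\ge T/R$. If $T\in[1,K]$, then $B(0)\le T$, and (6) gives

$$\mathbb E[\ell(X_B,T)]\ge\tau=K/R\ge T/R.$$

Hence $\mathrm{rob}(X_B)\le R$. Taking $T=\widehat T=1$ in the last display gives $\mathrm{cons}(X_B)\le1/\tau$, which is the stated bound. □
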